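# A short proof of the convergence rate of minimax linear decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax linear decision method of Zhao, Zeng, Tangen and LeBlanc turns a first-stage estimate of the treatment contrast into a linear treatment rule that is robust to covariate shift. Their main theorem gives a convergence rate for the slope of this rule. We prove it from two short lemmas, using only the implicit function theorem and the inequalities of Cauchy–Schwarz and Markov. For the value-weighted estimator, which is the one treated in the original proof, the argument removes the margin condition and improves the exponent $\min\{1,2\gamma/(\gamma+2)\}$ to $1$. It also covers the unweighted estimator. The published statement needs a corrected covariance formula and some conditions that its proof uses tacitly; examples show that it fails without them.

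**Keywords and phrases:** Algorithmic stability, convergence rate, individualized treatment rules, minimax probability machine.

## Contents

1 Introduction
2 Methodology
3 Theoretical results
4 Discussion
A Appendix
References

## 1. Introduction

A linear treatment rule that suits the participants of a trial may perform poorly on patients with a different covariate distribution. Zhao et al. (2019) addressed this problem with the minimax linear decision (MiLD) method. It estimates the treatment contrast $f^*$ by some $\hat f$ and divides the sample according to the sign of $\hat f$. The weighted means and covariances of the two groups are then passed to the minimax probability machine of Lanckriet et al. (2003). Later approaches to covariate shift include distributionally robust value maximization (Mo et al., 2020) and sample reweighting (Chen et al., 2021).

Suppose that $\hat f$ approaches a limit $f^m$ at rate $r_n$, and that a margin condition holds with exponent $\gamma$. Theorem 1 of Zhao et al. (2019) states that the MiLD slope satisfies

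$$
|\hat\beta_1-\beta_1^*|=O_p\big(\|f^*-f^m\|_2^{a}+r_n^{a}+n^{-1/2}\big),\qquad a=\min\Big(1,\frac{2\gamma}{\gamma+2}\Big). \tag{1}
$$

Theirs is the only earlier proof known to us. It splits the error in the means into four terms, which are controlled using McDiarmid's inequality and the margin condition. A second, longer decomposition handles the covariances. The constraint is then eliminated, and a consistency theorem and a rate theorem for M-estimators are applied in turn.

In this paper, we replace these steps by two observations. First, the slope is a continuously differentiable function of two uncentered moment matrices. Thus means and covariances are treated together, and no M-estimation theory is needed. Second, the estimated and true weights can be compared one observation at a time. What remains is an ordinary average of independent terms, so no concentration inequality is needed for a statistic involving $\hat f$.

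Each ingredient has a history. Applying the implicit function theorem to Lagrange equations is the classical method of sensitivity analysis (Fiacco, 1976). Replacing one observation to relate in-sample and out-of-sample errors is the basic device of algorithmic stability (Bousquet and Elisseeff, 2002), and Chen et al. (2022) use it for two-stage estimators. That sign errors weighted by $|f^*|$ can be bounded without a margin condition is familiar from plug-in classification (Devroye et al., 1996, Chapter 2). For unweighted sign errors we use the usual threshold argument, as in Audibert and Tsybakov (2007) and Zhao et al. (2019). Our contribution is the resulting short proof and the sharper rate. No result from these works is assumed.

Section 2 defines the estimator, and Section 3 states the theorem. Section 4 comments on its scope. The proof is in the Appendix, followed by examples on the formulation.

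## 2. Methodology

### 2.1. Background and the population rule

We observe i.i.d. copies $(X_i,A_i,T_i)$, $i=1,\dots,n$, of covariates $X\in\mathbb R^m$, a treatment $A\in\{-1,1\}$ and an outcome $T$. The dimension $m$ is fixed. The treatment contrast is

$$
f^*(x)=E(T\mid X=x,A=1)-E(T\mid X=x,A=-1).
$$

Let $P$ be the law of $X$ in the trial and $\mathbb P_n$ its empirical version. We write $Pg=\int g\,dP$ and $\|g\|_2=(Pg^2)^{1/2}$; these are random if $g$ depends on the data. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. We put $u_+=\max(u,0)$ and $\operatorname{sign}(0)=1$.

For $j=\pm1$, the two versions of MiLD use the weights

$$
\begin{aligned}
\text{MiLD-V:}\quad & w_j=|f^*|\,I\{\operatorname{sign}(f^*)=j\}=(jf^*)_+,\\
\text{MiLD-P:}\quad & w_j=I\{\operatorname{sign}(f^*)=j\}.
\end{aligned}
$$

The weighted group means and covariances are

$$
\mu_j=\frac{P(w_jX)}{Pw_j},\qquad \Sigma_j=\frac{P(w_jXX^\top)}{Pw_j}-\mu_j\mu_j^\top. \tag{2}
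$$

Given constants $\rho_{\pm1}\ge0$, set $\Delta=\mu_1-\mu_{-1}$ and $S_j=\Sigma_j+\rho_jI_m$. The population slope $\beta_1^*$ solves

$$
\min_b\ N(b)=\sqrt{b^\top S_1b}+\sqrt{b^\top S_{-1}b}\quad\text{subject to}\quad \Delta^\top b=1. \tag{3}
$$

This is problem (6) of Zhao et al. (2019), the normalized form of their minimax criterion and the one analyzed in their proof.

### 2.2. Estimating the rule from trial data

Let $\hat f$ be computed from the same sample, and define $\hat w_j$ by substituting $\hat f$ for $f^*$ in $w_j$. Replacing $(P,w_j)$ by $(\mathbb P_n,\hat w_j)$ in (2) gives $\hat\mu_j$ and $\hat\Sigma_j$. The estimator $\hat\beta_1$ is a solution of the resulting version of (3) over the compact set $\mathbf B$ of Assumption 2 below. If that problem is undefined or infeasible, $\hat\beta_1$ is any fixed point of $\mathbf B$.

**Remark 1** *With $p_{ij}=\hat w_j(X_i)/\sum_k\hat w_j(X_k)$, we have $\hat\Sigma_j=\sum_ip_{ij}(X_i-\hat\mu_j)(X_i-\hat\mu_j)^\top$. Section 2.4 of Zhao et al. (2019) prints $p_{ij}^2$ in place of $p_{ij}$. That formula does not estimate $\Sigma_j$, and it makes (1) false (Example 1), so we read it as a misprint. One could instead keep the squares, rescale by $n$, and change the estimand to match. The Appendix covers that reading too.*

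## 3. Theoretical results

We use the following conditions. The third is needed only for MiLD-P.

**Assumption 1** $|X|\le M$ and $\|f^*\|_2<\infty$.

**Assumption 2** $Pw_{\pm1}>0$, $\Delta\neq0$, and $S_{\pm1}$ are positive definite. The slope $\beta_1^*$ is an interior point of the compact set $\mathbf B$.

**Assumption 3** For some $K_1,\gamma>0$ and all $s>0$, $P\{|f^*(X)|\le s\}\le K_1s^\gamma$.

**Assumption 4** $\|\hat f-f^m\|_2=O_p(r_n)$ for a square integrable function $f^m$ and positive numbers $r_n\to0$.

**Assumption 5** Let $\check f_i$ be the first-stage estimate recomputed with an independent copy in place of observation $i$. There is a constant $\rho$ such that $\sup_x|\check f_i(x)-\hat f(x)|\le\rho/n$ almost surely, for all $n$ and $i\le n$.

These correspond to Assumptions 1–4 and 6 of Zhao et al. (2019), together with the nondegeneracy conditions in their Appendix. Their Assumption 5 follows from $|X|\le M$. If $\hat f$ is randomized, its seed is taken to be independent of the data.

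We have made explicit three conditions that the original proof uses. Its bounded-differences step requires a bounded contrast, which we weaken to $\|f^*\|_2<\infty$. It optimizes over a compact set. It also applies the margin condition under the trial law, although the condition is stated under the target law. Examples 2–4 show that (1) can fail when any one of these is omitted.

**Theorem 1** *Suppose that Assumptions 1, 2, 4 and 5 hold, and let $\delta_n=\|f^*-f^m\|_2+r_n$.*

*(a) For MiLD-V,*
$$|\hat\beta_1-\beta_1^*|=O_p\big(\delta_n+n^{-1/2}\big).$$

*(b) For MiLD-P, if Assumption 3 also holds,*
$$|\hat\beta_1-\beta_1^*|=O_p\big(\delta_n^{2\gamma/(\gamma+2)}+n^{-\gamma}+n^{-1/2}\big).$$

Since $\delta_n$ is bounded and $a\le1$, we have $\delta_n^c=O(\|f^*-f^m\|_2^a+r_n^a)$ for every $c\ge a$. Part (a) therefore gives (1) for every $\gamma>0$, with no margin condition under either law. This is the case proved by Zhao et al. (2019), whose argument fixes the weight $|\hat f|$ at the outset.

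Part (b) gives (1) for MiLD-P whenever $\gamma\ge1/2$ or $\delta_n\ge1/n$, because $n^{-\gamma}$ is then dominated by one of the other two terms. Outside these cases (1) can be false for MiLD-P, and the term $n^{-\gamma}$ cannot be removed (Example 4).

## 4. Discussion

If $f^m\ne f^*$ is fixed, an $O_p$ statement such as (1) asserts only boundedness in probability. The proof gives more. For MiLD-V, inequality (8) below reads

$$
E\big[|\hat\beta_1-\beta_1^*|\,I\{\|\hat f-f^*\|_2\le t\}\big]\le C\big(t+2\rho/n+n^{-1/2}\big)
$$

for all $n$ and $t>0$, where $C$ does not depend on $n$, $t$ or the first-stage method. Thus a small misspecification has a proportionally small effect. The same inequality shows that part (a) remains true if $\rho/n$ in Assumption 5 is relaxed to $O(n^{-1/2})$.

When $\delta_n\to0$, the restriction to $\mathbf B$ is unnecessary. The proof shows that the unrestricted minimizer then exists and equals $\hat\beta_1$ with probability tending to one.

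## Appendix A: Appendix

**Lemma 1** *On the open set where $\Delta\ne0$ and the symmetric matrices $S_{\pm1}$ are positive definite, problem (3) has a unique solution, which is a continuously differentiable function of $(\Delta,S_1,S_{-1})$.*

**Proof.** A minimizer exists because $N$ is a norm. At $b\ne0$, the function $N$ is smooth and its Hessian $H$ satisfies

$$
h^\top Hh=\sum_{j=\pm1}\frac{(b^\top S_jb)(h^\top S_jh)-(b^\top S_jh)^2}{(b^\top S_jb)^{3/2}}.
$$

If $\Delta^\top b=1$, $\Delta^\top h=0$ and $h\neq0$, then $h$ is not parallel to $b$, so $h^\top Hh>0$ by Cauchy–Schwarz. Hence $N$ is strictly convex on the constraint hyperplane. The minimizer and its multiplier therefore form the only solution $(b,\lambda)$ of

$$
\nabla N(b)-\lambda\Delta=0,\qquad \Delta^\top b-1=0.
$$

A vector $(h,\ell)$ in the kernel of the Jacobian of this system with respect to $(b,\lambda)$ satisfies $Hh=\ell\Delta$ and $\Delta^\top h=0$. Then $h^\top Hh=0$, which forces $h=0$ and then $\ell=0$. The Jacobian is thus invertible, and the implicit function theorem gives the claim. ∎

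For $t>0$, write $E_tY=E[Y\,I\{\|\hat f-f^*\|_2\le t\}]$, and define

$$
\psi_n(t)=\begin{cases}
t+2\rho/n & \text{for MiLD-V},\\[2pt]
K_1\big(t^{2/(\gamma+2)}+2\rho/n\big)^\gamma+t^{2\gamma/(\gamma+2)} & \text{for MiLD-P}.
\end{cases}
$$

**Lemma 2** *Under Assumption 5, and Assumption 3 in the case of MiLD-P, $E_t|\hat w_j(X_i)-w_j(X_i)|\le\psi_n(t)$ for all $i$, $j$ and $t>0$.*

**Proof.** Let $g_i=(|\check f_i-f^*|-\rho/n)_+$. This random function is independent of $X_i$, and Assumption 5 gives the pointwise bounds

$$
g_i\le|\hat f-f^*|\le g_i+2\rho/n. \tag{4}
$$

Using the left inequality and then integrating over $X_i$, we get

$$
E_t\,g_i(X_i)^2\le E\big[g_i(X_i)^2I\{\|g_i\|_2\le t\}\big]=E\big[\|g_i\|_2^2\,I\{\|g_i\|_2\le t\}\big]\le t^2. \tag{5}
$$

For MiLD-V, the map $u\mapsto(ju)_+$ is 1-Lipschitz, so $|\hat w_j-w_j|\le g_i+2\rho/n$ by (4). The claim follows, since $E_t\,g_i(X_i)\le t$ by (5) and Cauchy–Schwarz.

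For MiLD-P, the signs of $\hat f$ and $f^*$ can differ only where $|f^*|\le|\hat f-f^*|$. By (4), for any $s>0$,

$$
|\hat w_j-w_j|\le I\{|f^*|\le s+2\rho/n\}+g_i^2/s^2.
$$

Evaluate at $X_i$, apply Assumption 3 and (5), and take $s=t^{2/(\gamma+2)}$. ∎

**Proof of Theorem 1.** Let $Z(x)=(1,x^\top)^\top(1,x^\top)$, so that $|Z(X)|\le1+M^2$. Define

$$
\theta_j=P(w_jZ),\qquad \hat\theta_j=\mathbb P_n(\hat w_jZ),\qquad D=|\hat\theta_1-\theta_1|+|\hat\theta_{-1}-\theta_{-1}|.
$$

The blocks of $\theta_j$ are $Pw_j$, $P(w_jX)$ and $P(w_jXX^\top)$. By (2), Assumption 2 and Lemma 1, the solution of (3) is a continuously differentiable function of these moments near $(\theta_1,\theta_{-1})$. On a small enough neighborhood this function is Lipschitz and takes values in $\mathbf B$. Hence there are constants $\varepsilon,L>0$ such that, whenever $D\le\varepsilon$,

$$
|\hat\beta_1-\beta_1^*|\le LD. \tag{6}
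$$

Enlarging $L$ to at least $\operatorname{diam}(\mathbf B)/\varepsilon$ makes (6) hold for $D>\varepsilon$ as well.

Now write

$$
\hat\theta_j-\theta_j=\mathbb P_n\{(\hat w_j-w_j)Z\}+(\mathbb P_n-P)(w_jZ).
$$

Lemma 2 bounds the first term. The second is a centered i.i.d. average, whose mean squared norm is at most $(1+M^2)^2\|w_j\|_2^2/n$. Therefore

$$
E_t|\hat\theta_j-\theta_j|\le(1+M^2)\big\{\psi_n(t)+\|w_j\|_2\,n^{-1/2}\big\}. \tag{7}
$$

By (6) and (7), there is a constant $C$, depending only on the trial population, $\rho_{\pm1}$ and $\mathbf B$, such that

$$
E_t|\hat\beta_1-\beta_1^*|\le C\{\psi_n(t)+n^{-1/2}\}. \tag{8}
$$

For $K>0$, Markov's inequality with $t=K\delta_n$ yields

$$
\Pr\big[|\hat\beta_1-\beta_1^*|>K\{\psi_n(K\delta_n)+n^{-1/2}\}\big]\le \frac CK+\Pr\big(\|\hat f-f^*\|_2>K\delta_n\big).
$$

Assumption 4 gives $\|\hat f-f^*\|_2=O_p(\delta_n)$, so a large $K$ makes the right side arbitrarily small for all large $n$. For fixed $K$, $\psi_n(K\delta_n)$ is $O(\delta_n+n^{-1})$ in case (a) and $O(\delta_n^{2\gamma/(\gamma+2)}+n^{-\gamma})$ in case (b). ∎

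The rest of this Appendix concerns the formulation of the theorem and is not used in its proof.

**Keeping the squared weights.** Suppose that $\hat\Sigma_j$ and $\Sigma_j$ are replaced throughout by

$$
n\sum_ip_{ij}^2(X_i-\hat\mu_j)(X_i-\hat\mu_j)^\top\quad\text{and}\quad \frac{P\{w_j^2(X-\mu_j)(X-\mu_j)^\top\}}{(Pw_j)^2}.
$$

The factor $n$ has no effect on $\hat\beta_1$ when $\rho_{\pm1}=0$. Theorem 1 still holds, provided that $Pw_j^4<\infty$. To see this, add $P(w_j^2Z)$ to the list of moments in the proof. For MiLD-P nothing changes, since $w_j^2=w_j$. For MiLD-V, we have $|\hat w_j^2-w_j^2|\le q_i(q_i+2|f^*|)$ with $q_i=g_i+2\rho/n$. By (5) and Cauchy–Schwarz,

$$
E_t|\hat w_j^2(X_i)-w_j^2(X_i)|\le\psi_n(t)\{\psi_n(t)+2\|f^*\|_2\}.
$$

This is $O\{\psi_n(t)\}$ for bounded $t$, and the remaining steps are unchanged.

**Why the formulation is needed.** In each example, $A$ is uniform on $\{-1,1\}$ and independent of $X$, $T=Af^*(X)/2$, $r_n=n^{-2}$, and $\mathbf B$ is a large ball. When $m=1$, the solution of (3) is $1/\Delta$.

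*Example 1 (the covariance formula).* Let $X=(U,U+V)^\top$, with $U,V$ independent and uniform on $[-1,1]$. Let $\hat f=f^m=f^*$ be the sign of the first coordinate, and take $\rho_{\pm1}=1$. Then

$$
\Delta=\begin{pmatrix}1\\1\end{pmatrix},\qquad S_{\pm1}=\frac1{12}\begin{pmatrix}13&1\\1&17\end{pmatrix},\qquad \beta_1^*=\frac17\begin{pmatrix}4\\3\end{pmatrix}.
$$

The printed covariance estimates tend to zero. By Lemma 1, the resulting slope tends to $(1/2,1/2)^\top\ne\beta_1^*$.

*Example 2 (square integrability).* Consider MiLD-V with $X$ uniform on $[-1,1]$. Let $\hat f=f^m=f^*$ equal $x^{-2/3}$ for $x>0$ and $-1$ otherwise. Then $P(w_1>y)=y^{-3/2}/2$ for $y\ge1$. Centered sums of nonnegative i.i.d. variables with this tail, divided by $n^{2/3}$, have a nondegenerate stable limit (Feller, 1971, Section XVII.5). So $n^{1/3}(\mathbb P_n-P)w_1$ has such a limit. The other three averages entering $\hat\mu_{\pm1}$ have bounded summands, and $1/\Delta$ has a nonzero derivative in $Pw_1$. Hence $n^{1/3}(\hat\beta_1-\beta_1^*)$ has a nondegenerate limit, whereas (1) would give the rate $n^{-1/2}$.

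*Example 3 (compactness under misspecification).* Let $X$ be uniform on $[-1,1]$, $f^*(x)=x$ and $\hat f(x)=f^m(x)=x^2-1/4$. By symmetry, $\hat\mu_{\pm1}\to0$ in probability. The unrestricted slope $1/(\hat\mu_1-\hat\mu_{-1})$ is therefore not bounded in probability.

*Example 4 (the margin condition for MiLD-P).* Let $X$ have density $2x$ on $[0,1]$, and put

$$
f^m(x)=f^*(x)=(x-1/2)^3,\qquad \hat f(x)=f^*(x)+n^{-1}I\big[x\in\{X_1,\dots,X_n\}\big].
$$

Here $\|\hat f-f^*\|_2=0$, and Assumptions 1–5 hold with $\rho=1$ and $\gamma=1/3$. The sample is split at $c_n=1/2-n^{-1/3}$. Since $E(X\mid X\ge c)-E(X\mid X<c)=2/\{3(1+c)\}$ for $0<c<1$,

$$
\hat\beta_1-\beta_1^*=-\tfrac32n^{-1/3}+O_p(n^{-1/2}).
$$

The term $n^{-\gamma}$ in part (b) is thus attained, whereas (1) would give $n^{-1/2}$. Moreover, a target law uniform on $[3/4,1]$ satisfies the margin condition for every exponent. A margin condition on the target law therefore cannot replace Assumption 3 in part (b).
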